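# The Limits of Preconditioning Fact-Storing MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit weight constructions show how MLPs can store key–value facts with few parameters. The construction of Dugan et al. (2025) has size proportional to $\rho(\mathbf V)^{-2}$, where $\rho(\mathbf V)$ is the *decodability* of the value embeddings $\mathbf V\subset\mathbb R^d$. They propose to shrink it by maximizing $\rho$ over affine transformations, and use whitening as a heuristic. We determine how far this step can be improved. We show that 1) whitening can reduce decodability from a constant to arbitrarily near zero, while linear programming finds a transformation within a factor $3\sqrt d$ of optimal; 2) for every $\varepsilon>0$, achieving a factor $d^{1/2-\varepsilon}$ is NP-hard; and 3) other constructions and training methods face the same obstacle. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can always store $d$ facts in an MLP of width $d^{1-\varepsilon}$, even when optimal preconditioning gives width $d^{\varepsilon}$. Width $d$ is trivial, so this exponent is optimal too. Both lower bounds come from a proof, without the PCP theorem, that it is NP-hard to tell whether a linear system in $N$ nonnegative variables has a solution with $N^{\varepsilon}$ nonzeros or requires $N^{1-\varepsilon}$.

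## 1 Introduction

Language models keep much of their factual knowledge in MLP layers, which behave as key–value memories (Geva et al., 2021). Explicit constructions help to explain how few parameters such a memory needs. Nichani et al. (2024) treat uniformly spherical embeddings. Dugan et al. (2025) allow generic keys $\mathbf K$ and any feasible values $\mathbf V$, using $O(\rho(\mathbf V)^{-2}|\mathbf K|\log|\mathbf V|)$ parameters.

Dugan et al. also observe that an affine transformation of the values can be absorbed into the output layer, although it changes $\rho$. Their bound therefore holds with the largest decodability $\rho^\star(\mathbf V)$ of any affine image of $\mathbf V$. They pose the problem of finding this image, and report that whitening saves up to a factor of 32 in parameters. This leaves three questions:

- **Q1: How close is whitening to the best preconditioner?** Whitening undoes a linear distortion of spherical embeddings, but it has no approximation guarantee in general.
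- **Q2: How close can any efficient preconditioner come?** The bound above beats the naive count $d|\mathbf K|$ only if $\rho\gg d^{-1/2}$. One would like to reach this range whenever some transformation does.
- **Q3: Can another method match the optimally preconditioned construction?** Gradient descent, for instance, need not find a good transformation in order to find a small MLP.

We answer all three in the worst case.

**Q1:** In Section 3 we give six points in the plane on which whitening loses an arbitrarily large factor. We then give a polynomial-time preconditioner that always reaches $\rho^\star(\mathbf V)/(3\sqrt d)$.

**Q2:** In Section 4 we prove that the exponent $1/2$ is optimal. It is NP-hard to distinguish $\rho^\star(\mathbf V)\ge d^{-\varepsilon}$ from $\rho^\star(\mathbf V)\le d^{-1/2+\varepsilon}$. This gap covers essentially the whole range in which the bound is useful.

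**Q3:** In Section 5 we extend the obstruction to all networks with an affine output layer, whatever their depth, activation or precision. No efficient method can guarantee a polynomial improvement on the naive width, even when an almost $d$-fold improvement exists.

In summary, we identify the optimal approximation exponent for both problems: $1/2$ for decodability and $1$ for MLP width.

## 2 Preliminaries

### 2.1 Definitions

**Storing a fact set.** Let $\mathbf K=\{\mathbf k_i\}$ and $\mathbf V=\{\mathbf v_i\}$ be finite subsets of $\mathbb R^d$, with $|\mathbf V|\ge2$. A vector $\mathbf o$ *decodes to* $\mathbf v_i$ if $\langle\mathbf v_i-\mathbf v_j,\mathbf o\rangle>0$ for all $j\ne i$. A model $\mathbf g$ *stores* a fact set $f:[|\mathbf K|]\to[|\mathbf V|]$ if each $\mathbf g(\mathbf k_i)$ decodes to $\mathbf v_{f(i)}$.

**Decodability.** Following Dugan et al., define

$$
\rho(\mathbf V)=\min_i\max_{\mathbf u\ne0}\min_{j\ne i}\frac{\langle\mathbf v_i-\mathbf v_j,\mathbf u\rangle}{\|\mathbf v_i-\mathbf v_j\|\,\|\mathbf u\|},
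\qquad
\rho^\star(\mathbf V)=\sup_{\mathbf M\in\mathrm{GL}(d)}\rho(\mathbf M\mathbf V).
$$

Translations do not affect $\rho$, so $\rho^\star$ is the value of the preconditioning problem in their Section 3.3. We call $\mathbf V$ *feasible* if $\rho(\mathbf V)>0$. A vector $\mathbf o$ decodes to $\mathbf M\mathbf v_i$ in $\mathbf M\mathbf V$ exactly when $\mathbf M^\top\mathbf o$ decodes to $\mathbf v_i$ in $\mathbf V$. In particular, invertible maps preserve feasibility.

A *preconditioner* takes feasible rational embeddings, written in binary, and returns an invertible $\mathbf M$. Its *ratio* is the worst case of $\rho^\star(\mathbf V)/\rho(\mathbf M\mathbf V)$ in dimension $d$.

**Width.** Fix an activation $\sigma\not\equiv0$. A gated MLP $\mathbf W(\sigma(\mathbf G\mathbf x)\odot\mathbf A\mathbf x)$ of width $h$ has $3dh$ parameters. To isolate the role of the values, we take the keys to be $\mathbf e_1,\dots,\mathbf e_d$. Let $h^\star(\mathbf V)$ be the least width that suffices for every fact set on these keys.

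**Proposition 2.1** (after Dugan et al., 2025). *Every feasible $\mathbf V$ satisfies $h^\star(\mathbf V)\le d$ and $h^\star(\mathbf V)=O(\rho^\star(\mathbf V)^{-2}\log|\mathbf V|)$.*

*Proof.* Set every entry of $\mathbf G$ to a number at which $\sigma$ is nonzero. The columns of $\mathbf A$ then let us choose each key's hidden vector freely. Taking $\mathbf W=\mathbf I$ gives the first bound. For the second, choose $\mathbf M$ with $\rho(\mathbf M\mathbf V)\ge\rho^\star(\mathbf V)/2$. Apply Theorem A.1 to $\mathbf M\mathbf V$ and put $\mathbf W=\mathbf M^\top\mathbf D$. ∎

### 2.2 Related Work

One line of work relates fact storage to embedding geometry. Dugan et al. (2025) show that a linear map changes $\rho$ by at most its condition number, which does not compare any algorithm with the optimum. Garcia et al. (2026) construct Hebbian MLPs whose size carries geometric penalty factors, and reduce one of these by whitening the features. Barnfield et al. (2026) find the sharp capacity of linear memories for isotropic Gaussian embeddings. We know of no earlier approximation algorithm or hardness result for $\rho^\star$. Hardness of network training goes back to Blum and Rivest (1992). In our instances the inputs are orthonormal, so all of the difficulty lies in the values.

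A second line concerns sparse solutions of linear systems. Arora et al. (1997) and Amaldi and Kann (1998) use products of instances to rule out factors up to $2^{\log^{1-\varepsilon}N}$, unless NP has quasipolynomial-time algorithms. Umans (1999) obtains polynomial gaps for circuit problems from dispersers, and Marx (2013) creates gaps for monotone circuits by hashing small sets. The polynomial-factor hardness of the nearest codeword and closest vector problems announced by OpenAI (2026) encodes a witness by tables of its evaluations, and recovers a witness from sparse tables.

Our reduction draws on all of these ideas, and we claim no priority for polynomial hardness of sparse-solution problems. We need a version over the nonnegative reals with both exponents extremal. We prove it directly from the expanders of Guruswami, Umans and Vadhan (2009).

We also use three standard techniques: ellipsoidal rounding by optimal design (Wynn, 1970; Khachiyan, 1996), margin bounds for orthogonal sign patterns (Forster, 2002), and counting the sign patterns of low-rank matrices (Alon et al., 1985).

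## 3 Embedding Geometry and Efficient Preconditioning

### 3.1 Whitening Can Destroy Decodability

Whitening centers the values and multiplies them by the inverse square root of their covariance. The covariance is governed by large distances, whereas $\rho$ depends on the directions of all differences, however short.

**Proposition 3.1.** *For every $\delta\in(0,1)$, there are six values in $\mathbb R^2$ whose decodability exceeds $0.38$ before whitening and is less than $\delta$ afterwards.*

*Proof.* Take $(\pm1,\pm\delta)$ and $(\pm(1+\delta),0)$. They form a convex hexagon with interior angles $\pi/2$ and $3\pi/4$. The outward angle bisectors give $\rho\ge\cos(3\pi/8)>0.38$.

The mean is zero and the covariance is $\operatorname{diag}(a^2,2\delta^2/3)$ with $a\ge1$. After whitening, the differences between the rightmost vertex and its two neighbors are $(\delta/a,\pm\sqrt{3/2})$. The average of these two directions, each normalized to unit length, has norm less than $\delta$. So no unit vector has inner product at least $\delta$ with both. ∎

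### 3.2 A Preconditioner with Ratio $3\sqrt d$

We instead choose the decoding directions first and then fit an ellipsoid to them. Write $\mathbf w_{ij}=\mathbf v_i-\mathbf v_j$. For $\lambda\in(0,1]$, consider this linear program in vectors $\mathbf u_1,\dots,\mathbf u_{|\mathbf V|}$:

$$
\langle\mathbf w_{ij},\mathbf u_i\rangle\ge1,
\qquad
\langle\mathbf w_{ij},\mathbf u_i\rangle\ge\lambda\,|\langle\mathbf w_{ij},\mathbf u_l\rangle|
\qquad\text{for all } i\ne j\text{ and all } l.
\tag{1}
$$

**Algorithm 1** (LP Preconditioner).

1. Solve (1) for the first feasible $\lambda$ among $1,\frac12,\frac14,\dots$
2. Form a list containing the $\mathbf u_i$ and four copies of $\mathbf e_a/\max_{i,j}\|\mathbf w_{ij}\|_\infty$ for each $a\in[d]$. Let $\boldsymbol\Sigma$ always denote the average of $\mathbf u\mathbf u^\top$ over the current list.
3. While some $\mathbf u_i$ has $\mathbf u_i^\top\boldsymbol\Sigma^{-1}\mathbf u_i>2d$, append another copy of it.
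4. Return a rational $\mathbf M$ with $\boldsymbol\Sigma\preceq\mathbf M^\top\mathbf M\preceq\frac98\boldsymbol\Sigma$.

**Theorem 3.2.** *Algorithm 1 runs in polynomial time, and its output satisfies $\rho(\mathbf M\mathbf V)\ge\rho^\star(\mathbf V)/(3\sqrt d)$.*

The proof is in Appendix A.2.

## 4 Hard Embedding Constructions

The reduction has two parts. Section 4.1 turns a formula into a linear system whose sparsity reveals satisfiability. Section 4.2 turns a system of sparsity $k$ into embeddings with $\rho^\star\approx k^{-1/2}$. Section 4.3 combines them.

### 4.1 The Sparse System

The *sparsity* of a system $\mathbf B\mathbf x=\mathbf b$, $\mathbf x\ge0$, is the least number of nonzero coordinates of a real solution. It is $\infty$ if there is no solution.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. For systems in $N$ variables with entries in $\{0,\pm1\}$, it is NP-hard to distinguish sparsity at most $N^\varepsilon$ from sparsity at least $N^{1-\varepsilon}$.*

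**Starting problem.** Given nonempty sets $X_1,\dots,X_n\subseteq\mathbb F_2^n$ of size at most 8, it is NP-hard to decide whether $0\in X_1+\dots+X_n$ (Appendix A.3). We may take $n$ to be a sufficiently large power of two.

Place the sets at the leaves of a complete binary tree. For a node $v$, let $X_v$ be the sumset of the sets below it, and call its children $v0$ and $v1$. A witness assigns a partial sum $x_v\in X_v$ to every node, with $x_{\rm root}=0$.

**Hashes.** There are exponentially many possible partial sums, so we record only their hashes. Fix a positive integer $L$, let $q=n^5$, and regard $\mathbb F_2^n$ as a subset of $\mathbb F_q^n$. Theorem A.2 provides additive maps $H_\alpha:\mathbb F_q^n\to\mathcal A:=\mathbb F_q^L$, indexed by $\alpha\in\mathbb F_q$, such that

$$
\mathbb E_\alpha|H_\alpha(U)|\ge(1-\zeta)|U|\quad\text{whenever }|U|\le n^L,\qquad\text{where }\zeta=L/n^3.
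\tag{2}
$$

**Construction 4.1** (Hash Tables). The variables are the entries of the following probability distributions, for all $\alpha,\beta,\gamma\in\mathbb F_q$:

- $\mu_i$ on $X_i$, for each leaf $i$;
- $P_v^{\alpha\beta}$ on $\mathcal A^2$, for each node $v$;
- $C_v^\alpha$ on $\mathcal A^2$ and $T_v^{\alpha\beta\gamma}$ on $\mathcal A^6$, for each internal node $v$.

We impose three conditions.

1. At each leaf, $P_i^{\alpha\beta}$ is the law of $(H_\alpha x,H_\beta x)$ for $x\sim\mu_i$.
2. At each internal node, if $(a_0,a_1,b_0,b_1,c_0,c_1)\sim T_v^{\alpha\beta\gamma}$, then for $e\in\{0,1\}$,
$$
(a_0,a_1)\sim C_v^\alpha,\quad (a_e,b_e)\sim P_{ve}^{\alpha\beta},\quad (a_e,c_e)\sim P_{ve}^{\alpha\gamma},\quad (b_0+b_1,\,c_0+c_1)\sim P_v^{\beta\gamma}.
$$
3. At the root, every $P^{\alpha\beta}_{\rm root}$ is the point mass at $(0,0)$.

Together with normalization, these conditions form a system $\mathbf B_0\mathbf x=\mathbf b_0$, $\mathbf x\ge0$, with entries in $\{0,\pm1\}$.

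**Lemma 4.2.** *For large $n$, this system has $N_0\le n^{47L}$ variables. Its sparsity is at most $n^{17}$ if $0\in X_{\rm root}$, and greater than $n^L$ otherwise.*

*Proof sketch.* A witness makes every table a point mass. Conversely, suppose the tables are sparse and hashes can be decoded at both children of $v$. Then $C_v^\alpha$ gives a distribution on a few elements of $X_v$. This distribution does not depend on $\beta$, so a random $H_\beta$ is nearly injective on it. Hence hashes can be decoded at $v$ too. See Appendix A.3. ∎

The gap is already polynomial, but the system has many more than $n^L$ variables. We remove this loss by composing the system with itself and compressing its coordinates between rounds. Appendix A.4 gives this step and completes the proof of Theorem 4.1.

### 4.2 The Value Embeddings

We next force each output to contain an approximate solution $\mathbf x$, together with prescribed signs on the support of $\mathbf x$. A sparse solution lets the outputs ignore most of the signs.

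**Construction 4.2** (Anchors and Satellites). Let $\mathbf B\mathbf x=\mathbf b$, $\mathbf x\ge0$, be a solvable system with $N\ge4$ variables, at most $N$ equations, entries in $\{0,\pm1\}$, and $\mathbf b\ne0$. Let $d$ be the power of two with $8N\le d<16N$. Choose a sign matrix $\mathbf S\in\{\pm1\}^{d\times N}$, and set

$$
\theta=\frac1{2(N+1)!},\qquad\eta=\frac{\theta}{4N}.
$$

For each $i\in[d]$, consider the following linear forms in $(z,\mathbf x,\mathbf y)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, where $a$ ranges over equations and $l$ over $[N]$:

$$
z,\qquad \eta z\pm(\mathbf B\mathbf x-z\mathbf b)_a,\qquad x_l+\eta z,\qquad S_{il}y_l-x_l+\eta z.
\tag{3}
$$

Let $\mathbf p_{i1},\dots,\mathbf p_{iJ}$ be their coefficient vectors, listed in the same order for every $i$. Thus $J\le4N+1$. Let $\mathbf t_1,\dots,\mathbf t_d$ enumerate $\{\pm1\}^{\log_2d}$. The values are the *anchors* $\mathbf v_i$ and *satellites* $\mathbf v_{ij}^\pm$ given by

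$$
\mathbf v_i=(0,\,0,\,\mathbf t_i),\qquad
\mathbf v_{ij}^\pm=(-\mathbf p_{ij},\,\pm\mathbf e_j,\,\mathbf t_i)
\quad\in\ \mathbb R^{2N+1}\times\mathbb R^J\times\mathbb R^{\log_2d}.
$$

These use at most $6N+2+\log_2d\le d$ coordinates, and we pad them with zeros to dimension $d$. There are $d(2J+1)\le2d^2$ values.

The vector $(\mathbf p_{ij},0,0)$ is the average of the two differences $\mathbf v_i-\mathbf v_{ij}^\pm$. So if an output decodes to $\mathbf v_i$, its first block makes every form in (3) positive.

**Theorem 4.3.** *Let $k$ be the sparsity of the system, and let $\mathbf V$ be given by Construction 4.2.*

*(a) For every $\mathbf S$, the values are feasible and $\rho^\star(\mathbf V)\ge\dfrac1{3\sqrt{k+5+\log_2d}}$.*

*(b) If the columns of $\mathbf S$ are orthogonal, then $\rho^\star(\mathbf V)\le2/\sqrt k$.*

*(c) If $\mathbf S$ is uniformly random, then with probability at least $1-2^{-dk/2}$, any vectors $\mathbf o_1,\dots,\mathbf o_d$ that decode to $\mathbf v_1,\dots,\mathbf v_d$ span a space of dimension greater than $k/(4\log_2(44N))$.*

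The proof is in Appendix A.5.

### 4.3 Full Reduction

**Theorem 4.4** (Hardness of Preconditioning). *Fix $\varepsilon\in(0,1/4)$. Given feasible $\mathbf V\subset\mathbb Q^d$ with $|\mathbf V|\le2d^2$, it is NP-hard to distinguish*

$$
\rho^\star(\mathbf V)\ge d^{-\varepsilon}\qquad\text{from}\qquad\rho^\star(\mathbf V)\le d^{-1/2+\varepsilon}.
$$

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time preconditioner has ratio $d^{1/2-\varepsilon}$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/2$, and test the resulting system for solvability by linear programming. If it is unsolvable, replace it by $\mathbf x=\mathbf 1$, which has sparsity $N$. Otherwise delete redundant equations. In either case the right-hand side is nonzero, and Construction 4.2 applies.

Take $\mathbf S$ to be $N$ columns of the $d\times d$ Sylvester–Hadamard matrix. For large $d$, Theorem 4.3(a) gives $\rho^\star\ge d^{-\varepsilon/3}$ if $k\le N^{\varepsilon/2}$. Part (b) gives $\rho^\star\le d^{-1/2+\varepsilon}$ if $k\ge N^{1-\varepsilon/2}$.

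Given $\mathbf M$, convex quadratic programming computes $\rho(\mathbf M\mathbf V)$ within a factor of two in polynomial time. The last claim therefore follows from the first, applied with $\varepsilon/3$. ∎

**Table 1.** Worst-case ratios of preconditioners.

| Preconditioner | Ratio | Reference |
|---|---|---|
| Whitening | Unbounded, even for $d=2$ | Proposition 3.1 |
| Algorithm 1 | At most $3\sqrt d$ | Theorem 3.2 |
| Any polynomial-time method, if $\mathrm P\ne\mathrm{NP}$ | Not $O(d^{1/2-\varepsilon})$ | Theorem 4.4 |

## 5 From Preconditioners to Arbitrary MLPs

Small decodability does not by itself force a large MLP. The vertices of a regular polygon can have arbitrarily small $\rho^\star$, yet two output dimensions suffice. Theorem 4.3(c) excludes this possibility for our embeddings.

**Theorem 5.1** (Hardness of Width). *Fix $\varepsilon\in(0,1/2)$. There is a randomized polynomial-time reduction that maps a 3SAT formula to feasible values $\mathbf V\subset\mathbb Q^d$, with $|\mathbf V|\le2d^2$, and a fact set $f$ on the keys $\mathbf e_1,\dots,\mathbf e_d$, such that:*

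1. *If the formula is satisfiable, then $\rho^\star(\mathbf V)\ge d^{-\varepsilon}$ and $h^\star(\mathbf V)\le d^\varepsilon$.*
2. *If it is unsatisfiable, then with probability at least $1-2^{-d/2}$, every network that stores $f$ and whose output is an affine function of $h$ units has $h>d^{1-\varepsilon}$.*

*Proof.* Use the reduction of Theorem 4.4 with uniformly random $\mathbf S$, and let $f$ send key $i$ to anchor $\mathbf v_i$. In the satisfiable case $\rho^\star\ge d^{-\varepsilon/3}$, so Proposition 2.1 gives $h^\star=O(d^{2\varepsilon/3}\log d)$. In the other case, the outputs span at most $h+1$ dimensions, so Theorem 4.3(c) gives $h+1>N^{1-\varepsilon/2}/(4\log_2(44N))$. Both claims follow for large $d$. ∎

**Corollary 5.2.** *Fix $\varepsilon\in(0,1/2)$. Suppose that, whenever $\rho^\star(\mathbf V)\ge d^{-\varepsilon}$ and $h^\star(\mathbf V)\le d^\varepsilon$, a randomized polynomial-time algorithm returns, with probability at least $2/3$, an MLP with rational weights and width at most $d^{1-\varepsilon}$ that stores a given fact set on $\mathbf e_1,\dots,\mathbf e_d$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

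*Proof.* Run the algorithm on the instance from Theorem 5.1, up to its time bound. Accept if the returned width is at most $d^{1-\varepsilon}$ and, for every anchor, the range of the output layer contains a vector decoding to that anchor. Linear programming checks this condition. Satisfiable formulas are accepted with probability at least $2/3$. By Theorem 4.3(c), unsatisfiable ones are accepted with probability at most $2^{-d/2}$. ∎

The corollary covers any polynomial-time form of gradient descent. Both $\rho^\star$ and $h^\star$ are affine invariants, so whitening the instance first does not help.

## 6 Discussion

Optimal preconditioning can save a factor $d^{1-\varepsilon}$ in parameters, and under standard assumptions no efficient algorithm can always realize this saving. The bound of Dugan et al., with $\rho^\star$ in place of $\rho$, is thus an existence result that cannot be made algorithmic for all feasible embeddings. For decodability itself, Algorithm 1 attains the best possible exponent.

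These are worst-case statements. The hard embeddings have unequal norms and entries of polynomial bit length, so they do not conflict with the success of whitening on distorted spherical embeddings. We leave open whether the same exponents hold for unit-norm values, and whether the reduction in Theorem 5.1 can be derandomized.

## A Theoretical Results

Appendix A.1 states the external results we use. Appendix A.2 analyzes Algorithm 1. Appendices A.3 and A.4 prove the hardness of sparsity, and Appendix A.5 analyzes the embeddings.

### A.1 External Results

**Theorem A.1** (Dugan et al., 2025, Section 4.2). *If $\rho(\mathbf V)>0$, there are $m=O(\rho(\mathbf V)^{-2}\log|\mathbf V|)$, a matrix $\mathbf D\in\mathbb R^{d\times m}$ and codes $\mathbf c_i\in\mathbb R^m$ such that each $\mathbf D\mathbf c_i$ decodes to $\mathbf v_i$.*

**Theorem A.2** (Guruswami et al., 2009, Theorem 3.3). *Let $q,r\ge2$ be powers of two, and let $\nu,\ell$ be positive integers. Identify $\mathbb F_q^\nu$ with the polynomials of degree less than $\nu$, and let $E$ be irreducible of degree $\nu$ over $\mathbb F_q$. For $\alpha\in\mathbb F_q$, define*

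$$
H_\alpha(x)=\big((x^{r^j}\bmod E)(\alpha)\big)_{0\le j<\ell}\in\mathbb F_q^\ell.
$$

*Then $\sum_\alpha|H_\alpha(U)|\ge(q-\nu r\ell)|U|$ for every $U\subseteq\mathbb F_q^\nu$ with $|U|\le r^\ell$.*

The maps $H_\alpha$ are additive because $r$ is a power of the characteristic. A suitable $E$ can be found deterministically in polynomial time (Shoup, 1990). Equation (2) is the case $\nu=r=n$ and $\ell=L$.

**Theorem A.3** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). *If $p\ge s$, then $p$ real polynomials of degree at most $D$ in $s$ variables take at most $(8eDp/s)^s$ sign patterns in $\{-,0,+\}^p$.*

### A.2 Proof of Theorem 3.2

**The linear program.** Suppose unit vectors $\mathbf g_i$ witness $\rho(\mathbf M'\mathbf V)=\rho>0$. With $\mathbf u_i=\mathbf M'^\top\mathbf g_i$,

$$
\langle\mathbf w_{ij},\mathbf u_i\rangle\ge\rho\|\mathbf M'\mathbf w_{ij}\|\ge\rho\,|\langle\mathbf w_{ij},\mathbf u_l\rangle|.
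$$

A common rescaling gives a solution of (1) for every $\lambda\le\rho$. Since $\rho^\star\le1$, Step 1 finds $\lambda\ge\rho^\star/2$.

The first group of constraints in (1) has a solution of polynomial bit length. That solution also satisfies the second group for some $\lambda=2^{-\mathrm{poly}}$. So Step 1 solves only polynomially many programs.

**Termination.** Let $T$ be the length of the list, $T_0\ge4d$ its initial length, and $\mathbf R_T=T\boldsymbol\Sigma\succ0$. By the matrix determinant lemma, each iteration multiplies $\det\mathbf R_T$ by more than

$$
1+2d/T\ge e^{3d/(2T)}\ge(1+1/T)^{3d/2}.
$$

Here we used $\ln(1+s)\ge3s/4$ for $0\le s\le1/2$. On the other hand, $\mathbf R_T\preceq T\mathbf R_{T_0}$, because every appended vector belongs to the initial list. Hence $(T/T_0)^{3d/2}\le T^d$, which gives $T\le T_0^3$.

For Step 4, compute the rational $LDL^\top$ factorization of $\boldsymbol\Sigma$ and round the square roots of the diagonal entries upward.

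**The ratio.** Put $\mathbf g_i=\mathbf M^{-\top}\mathbf u_i$. Then $\|\mathbf g_i\|^2\le\mathbf u_i^\top\boldsymbol\Sigma^{-1}\mathbf u_i\le2d$. Every $\mathbf u$ in the list satisfies $\lambda|\langle\mathbf w_{ij},\mathbf u\rangle|\le\langle\mathbf w_{ij},\mathbf u_i\rangle$, so

$$
\|\mathbf M\mathbf w_{ij}\|^2\le\tfrac98\,\mathbf w_{ij}^\top\boldsymbol\Sigma\mathbf w_{ij}\le\tfrac98\lambda^{-2}\langle\mathbf M\mathbf w_{ij},\mathbf g_i\rangle^2.
$$

The inner product on the right is positive. Thus $\rho(\mathbf M\mathbf V)\ge2\lambda/(3\sqrt d)\ge\rho^\star/(3\sqrt d)$. ∎

### A.3 Proof of Lemma 4.2

**Hardness of the starting problem.** Given a 3SAT formula, list for each variable the clauses that contain it. Introduce one coordinate for each consecutive pair of clauses in each list.

A satisfying assignment to the variables of clause $i$ defines a vector as follows. In a coordinate whose pair includes clause $i$, enter the value of the corresponding variable. Enter zero elsewhere. Let $X_i$ be the set of these vectors.

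A choice of one vector per clause sums to zero exactly when the chosen assignments agree on every shared variable. Finally, pad with zero coordinates and sets $\{0\}$.

**Size and completeness.** There are at most $5nq^3\le n^{17}$ tables, each with at most $q^{6L}=n^{30L}$ entries. Hence $N_0\le n^{47L}$.

Given a witness $(x_v)$, use point masses. Put $\mu_i$ at $x_i$ and $P_v^{\alpha\beta}$ at $(H_\alpha x_v,H_\beta x_v)$. For $C_v^\alpha$ and $T_v^{\alpha\beta\gamma}$, take $(a_e,b_e,c_e)=(H_\alpha x_{ve},H_\beta x_{ve},H_\gamma x_{ve})$. Additivity gives all the constraints, and each table has one nonzero entry.

**Decoding a sparse distribution.** Let $\mu$ be a distribution on $\mathbb F_q^n$ with at most $n^L$ atoms. We claim that there are maps $D_\alpha:\mathcal A\to\operatorname{supp}\mu$ with

$$
\Pr_{\alpha,\ x\sim\mu}[D_\alpha(H_\alpha x)\ne x]\le\zeta.
\tag{4}
$$

Order the atoms by decreasing mass. Let $D_\alpha$ return the first preimage in this order, or any atom if there is none. On an initial segment $U$ of the order, exactly $|H_\alpha(U)|$ elements are decoded correctly. Since $\mu$ is a mixture of uniform distributions on initial segments, (2) implies (4).

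**Soundness.** Suppose some solution has at most $n^L$ nonzero entries. For each node $v$, define

$$
\delta_v=\min_{(D_\alpha:\mathcal A\to X_v)_\alpha}\ \mathbb E_{\alpha,\beta}\Pr_{(a,b)\sim P_v^{\alpha\beta}}\big[b\ne H_\beta(D_\alpha(a))\big],
$$

where $\alpha$ and $\beta$ are independent and uniform. At a leaf, (4) applied to $\mu_i$ gives $\delta_i\le\zeta$. We show that at an internal node,

$$
\delta_v\le2\delta_{v0}+2\delta_{v1}+\zeta.
\tag{5}
$$

Let $D^0_\alpha$ and $D^1_\alpha$ be optimal maps for the two children. Draw $\alpha,\beta,\gamma$ independently and uniformly, and then draw $(a_0,a_1,b_0,b_1,c_0,c_1)\sim T_v^{\alpha\beta\gamma}$. Set

$$
Y=D^0_\alpha(a_0)+D^1_\alpha(a_1)\in X_v,\qquad b=b_0+b_1,\qquad c=c_0+c_1.
$$

For each $e$, each of the equalities $b_e=H_\beta D^e_\alpha(a_e)$ and $c_e=H_\gamma D^e_\alpha(a_e)$ fails with probability $\delta_{ve}$. By additivity, $b=H_\beta Y$ and $c=H_\gamma Y$ except with probability at most $2\delta_{v0}+2\delta_{v1}$.

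Given $\alpha$, the pair $(a_0,a_1)$ has law $C_v^\alpha$ for every $\beta$ and $\gamma$. So, given $\alpha$, the variable $Y$ is independent of $\beta$ and has at most $n^L$ atoms. By (4), there are maps $D_{\beta\mid\alpha}:\mathcal A\to X_v$ such that $D_{\beta\mid\alpha}(H_\beta Y)=Y$ except with probability at most $\zeta$. Therefore

$$
\Pr\big[c\ne H_\gamma(D_{\beta\mid\alpha}(b))\big]\le2\delta_{v0}+2\delta_{v1}+\zeta.
$$

Fix an $\alpha$ for which the same bound holds conditionally. For this $\alpha$, the pair $(b,c)$ still has law $P_v^{\beta\gamma}$ given $\beta$ and $\gamma$. The family $(D_{\beta\mid\alpha})_\beta$ therefore proves (5).

The tree has height $\log_2n$, so (5) gives $\delta_{\rm root}\le\frac43n^2\zeta\le2L/n$. The root tables are supported on $(0,0)$. Hence for some $\alpha$, the element $x=D_\alpha(0)\in X_{\rm root}$ satisfies $\Pr_\beta[H_\beta x\ne0]\le2L/n$.

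If $x\ne0$, then (2) with $U=\{0,x\}$ gives $\Pr_\beta[H_\beta x\ne0]\ge1-2\zeta$. This is a contradiction for $n>4L$. Thus $0\in X_{\rm root}$. ∎

### A.4 Proof of Theorem 4.1

Fix an integer $L\ge49/\varepsilon$, and take the system $(\mathbf B_0,\mathbf b_0)$ of Lemma 4.2. Throughout, $n$ is large in terms of $L$.

**Compression.** Let $\nu=L^2+47L+1$, and let $Q$ be the least power of two that is at least $2\nu nL^2$. Then $n\le Q=O_L(n)$. Put $\Omega=\mathbb F_Q\times\mathbb F_Q^{L^2}$. Since $|\Omega|N_0\le Q^\nu$, we may identify $\Omega\times[N_0]$ with a subset of $\mathbb F_Q^\nu$.

Apply Theorem A.2 over $\mathbb F_Q$ with $r=n$ and $\ell=L^2$, and call the resulting maps $H'_\alpha$. Let $\boldsymbol\Gamma$ be the $0/1$ matrix with rows indexed by $\Omega$ and columns by $\Omega\times[N_0]$, in which column $\xi$ has ones in the $Q$ rows $(\alpha,H'_\alpha\xi)$.

Any $s\le n^{L^2}$ columns meet at least $Qs/2\ge s$ rows. Nonnegative entries cannot cancel. So, writing $\|\cdot\|_0$ for the number of nonzeros, every $\mathbf x\ge0$ satisfies

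$$
\min\{\|\mathbf x\|_0,\,n^{L^2}\}\le\|\boldsymbol\Gamma\mathbf x\|_0\le Q\|\mathbf x\|_0.
\tag{6}
$$

**Composition.** The new system has nonnegative variables $\mathbf z^0,\dots,\mathbf z^L\in\mathbb R^\Omega$ and $\mathbf x^1,\dots,\mathbf x^L\in\mathbb R^{\Omega\times[N_0]}$. Write $\mathbf x^j_\omega\in\mathbb R^{N_0}$ for the block of $\mathbf x^j$ indexed by $\omega$. Fix any $\omega_0\in\Omega$, and impose

$$
\mathbf z^0=\mathbf e_{\omega_0},\qquad
\mathbf B_0\mathbf x^j_\omega=z^{j-1}_\omega\mathbf b_0,\qquad
\mathbf z^j=\boldsymbol\Gamma\mathbf x^j
\qquad(j\in[L],\ \omega\in\Omega).
$$

All entries lie in $\{0,\pm1\}$, the right-hand side is nonzero, and the system can be written down in polynomial time. It has $N=O_L(n^{L^2+1+47L})$ variables, and $N\ge|\Omega|$. Hence

$$
n^{L^2}\le N\le n^{L^2+49L}.
$$

**Completeness.** Suppose the base system has a solution $\mathbf x^*$ with at most $n^{17}$ nonzeros. Define $\mathbf x^j_\omega=z_\omega^{j-1}\mathbf x^*$ recursively. By (6), the total number of nonzeros is at most

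$$
(2L+1)(n^{17}Q)^L\le n^{19L}\le N^{19/L}\le N^\varepsilon.
$$

**Soundness.** Suppose the base system has sparsity greater than $n^L$, and consider any solution of the new system. Whenever $z_\omega^{j-1}>0$, the vector $\mathbf x^j_\omega/z_\omega^{j-1}$ solves the base system. So $\|\mathbf x^j\|_0\ge n^L\|\mathbf z^{j-1}\|_0$.

By (6) and induction, $\|\mathbf z^j\|_0\ge n^{Lj}$ for all $j\le L$. The solution therefore has at least $n^{L^2}\ge N^{L/(L+49)}\ge N^{1-\varepsilon}$ nonzeros. ∎

### A.5 Proof of Theorem 4.3

We first check that the slack $\eta$ does not admit sparser solutions.

**Lemma A.4.** *If $(z,\mathbf x,\mathbf y)$ makes all the forms (3) for row $i$ positive, then $S_{il}y_l>\theta z/2$ for at least $k$ indices $l$.*

*Proof.* Rescale so that $z=1$, and let $I=\{l:x_l>\theta\}$. Suppose $|I|<k$. Consider the linear program that minimizes $\tau$ subject to

$$
\tau\ge0,\qquad\mathbf x'\ge-\tau\mathbf 1,\qquad\|\mathbf B\mathbf x'-\mathbf b\|_\infty\le\tau,\qquad x'_l\le\tau\quad(l\notin I).
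$$

The point $(\mathbf x,\theta)$ is feasible. The feasible region contains no line, so the minimum is attained at a vertex. The minimum is positive, since $\tau=0$ would give a nonnegative solution supported on $I$.

There are $N+1$ variables and all data lie in $\{0,\pm1\}$. By Cramer's rule, the minimum is at least $1/(N+1)!>\theta$, a contradiction. Hence $|I|\ge k$. For $l\in I$ we have $S_{il}y_l>x_l-\eta>\theta/2$. ∎

**Part (a).** Let $\mathbf x^*$ be a solution with support $I$ of size $k$. For a coefficient vector $\mathbf p=(p^z,\mathbf p^x,\mathbf p^y)$, define

$$
\mathbf R\mathbf p=\big(p^z+\langle\mathbf p^x,\mathbf x^*\rangle,\ (2x^*_lp^y_l)_{l\in I}\big)\in\mathbb R^{k+1}.
$$

Set $\mathbf u_i=(1,(S_{il})_{l\in I})$ and $\kappa_j=\langle\mathbf R\mathbf p_{ij},\mathbf u_i\rangle$. For the four kinds of form in (3), $\kappa_j$ equals $1$, $\eta$, $x_l^*+\eta$ and $x_l^*+\eta$, respectively. So it is positive and independent of $i$.

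For the first three kinds, $\|\mathbf R\mathbf p_{ij}\|=\kappa_j$. For the fourth,

$$
\|\mathbf R\mathbf p_{ij}\|^2=(\eta-x_l^*)^2+4(x_l^*)^2\le5\kappa_j^2.
$$

Let $\mathbf M_0$ act on the three blocks by $\mathbf R$, by $\operatorname{diag}(\kappa_j)$, and by multiplication by a large number $\Lambda$. Pad it with zeros to a $d\times d$ matrix. The images of the values are distinct. The offset of a satellite from its anchor becomes

$$
\mathbf M_0(\mathbf v_{ij}^\pm-\mathbf v_i)=(-\mathbf R\mathbf p_{ij},\,\pm\kappa_j\mathbf e_j,\,0),
$$

which has norm at most $3\kappa_j$. The anchor itself has offset zero.

Use the decoding direction $\mathbf g=(\mathbf u_i,0,\mathbf t_i)$ for $\mathbf v_i$, and $\mathbf g=(\mathbf u_i,\pm2\mathbf e_j,\mathbf t_i)$ for $\mathbf v_{ij}^\pm$. In both cases $\|\mathbf g\|^2\le k+5+\log_2d$. It remains to show that, for the target $\mathbf v$ and every other value $\mathbf v'$,

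$$
\langle\mathbf M_0(\mathbf v-\mathbf v'),\mathbf g\rangle\ge\tfrac13\|\mathbf M_0(\mathbf v-\mathbf v')\|.
\tag{7}
$$

First suppose that both values have index $i$, with offsets $\mathbf o$ and $\mathbf o'$. The offset of a target satellite has inner product $\kappa_j$ with $\mathbf g$. The offset of any other satellite $\mathbf v_{ij'}^\pm$ has inner product at most $-\kappa_{j'}$. Thus $\langle\mathbf o,\mathbf g\rangle\ge\|\mathbf o\|/3$ and $\langle\mathbf o',\mathbf g\rangle\le-\|\mathbf o'\|/3$, including when either offset is zero. The triangle inequality gives (7).

Now suppose the indices differ, and $\mathbf t_i$ and $\mathbf t_{i'}$ have Hamming distance $s\ge1$. As $\Lambda\to\infty$, the inner product in (7) is $2s\Lambda+O(1)$, while the norm is $2\sqrt s\,\Lambda+O(1)$. So (7) holds for large $\Lambda$.

Invertible matrices approximate $\mathbf M_0$ arbitrarily well, and these finitely many normalized margins are continuous at $\mathbf M_0$. This proves the bound on $\rho^\star$, and hence feasibility.

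**Part (b).** Suppose that $\rho:=\rho(\mathbf M\mathbf V)>2/\sqrt k$ for some invertible $\mathbf M$. Let $\mathbf g_i$ be a unit vector with normalized margin at least $\rho$ at $\mathbf M\mathbf v_i$. Identify each coefficient vector $\mathbf p$ with $(\mathbf p,0,0)$.

Any nonnegative combination $\mathbf p$ of $\mathbf p_{i1},\dots,\mathbf p_{iJ}$ is a nonnegative combination of differences $\mathbf v_i-\mathbf v'$. By the triangle inequality,

$$
\langle\mathbf M\mathbf p,\mathbf g_i\rangle\ge\rho\|\mathbf M\mathbf p\|.
\tag{8}
$$

Let $\mathbf m_0$ and $\mathbf m_l$ be the columns of $\mathbf M$ for the coordinates $z$ and $y_l$. Rescale $\mathbf M$ so that $\|\mathbf m_0\|=1$. The vector $\mathbf M^\top\mathbf g_1$ decodes to $\mathbf v_1$, and by (8) its $z$-coordinate is at least $\rho$. Lemma A.4 gives a set $I$ of exactly $k$ indices with

$$
\|\mathbf m_l\|\ge|\langle\mathbf m_l,\mathbf g_1\rangle|>\theta\rho/2.
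$$

For these indices, $\rho\|\mathbf m_l\|>\theta\rho^2/2>2\theta/N=8\eta$.

The sum of the last two forms in (3) is $S_{il}y_l+2\eta z$. Applying (8) to it gives $S_{il}\langle\mathbf m_l,\mathbf g_i\rangle+2\eta\ge\rho(\|\mathbf m_l\|-2\eta)$. So for every $i\in[d]$ and $l\in I$,

$$
S_{il}\langle\mathbf m_l,\mathbf g_i\rangle\ge\rho\|\mathbf m_l\|-4\eta\ge\tfrac\rho2\|\mathbf m_l\|.
$$

Divide by $\|\mathbf m_l\|$, sum over $l\in I$, and apply Cauchy–Schwarz. Squaring and averaging over $i$ gives

$$
\frac{\rho^2k^2}4\le\frac1d\sum_{i=1}^d\Big\|\sum_{l\in I}S_{il}\frac{\mathbf m_l}{\|\mathbf m_l\|}\Big\|^2=k.
$$

The equality holds because the columns of $\mathbf S$ are orthogonal. This contradicts $\rho>2/\sqrt k$.

**Part (c).** Let $m=\lfloor k/(4\log_2(44N))\rfloor$. If $m=0$, the claim holds because a vector that decodes to a value is nonzero. Assume $m\ge1$.

Given any vectors $\mathbf o_1,\dots,\mathbf o_d$, write the first block of $\mathbf o_i$ as $(z_i,\mathbf x_i,\mathbf y_i)$. Define their *pattern* $\boldsymbol\Pi\in\{-1,0,1\}^{d\times N}$ as follows. Put $\Pi_{il}=1$ if both numbers $y_{il}\pm2\eta z_i$ are positive, $\Pi_{il}=-1$ if both are negative, and $\Pi_{il}=0$ otherwise. This definition does not involve $\mathbf S$.

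Suppose each $\mathbf o_i$ decodes to $\mathbf v_i$. Then $S_{il}y_{il}+2\eta z_i>0$, so every nonzero entry of $\boldsymbol\Pi$ agrees with $\mathbf S$. Since $\theta/2\ge2\eta$, Lemma A.4 shows that every row of $\boldsymbol\Pi$ has at least $k$ nonzero entries. A fixed pattern with this property agrees with a random $\mathbf S$ with probability at most $2^{-dk}$.

If the $\mathbf o_i$ span at most $m$ dimensions, the matrix with rows $(z_i,\mathbf y_i)$ is the product of a $d\times m$ matrix and an $m\times(N+1)$ matrix. The pattern is then determined by the signs of $2dN$ quadratic polynomials in at most $2md$ variables. Adding dummy variables if needed, Theorem A.3 bounds the number of such patterns by

$$
(16eN/m)^{2md}\le(44N)^{2md}\le2^{dk/2}.
$$

By a union bound, vectors that decode to all the anchors and span at most $m$ dimensions exist with probability at most $2^{-dk/2}$. ∎
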